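\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\wh}{\widehat}

\title{Sharp Coarse-Space Conditions for Global Convergence of Nonlinear Substructuring in Regularized Control- and State-Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

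\begin{abstract}
We study the undamped semi-smooth Newton method with nonlinear domain decomposition for linear elliptic optimal control problems with control bounds, $L^1$-sparsity, and Moreau--Yosida regularized state constraints. Before each Newton step, the nonsmooth problem is solved with a substructured state equation; nonlinear FETI-DP is one instance. Let $\alpha>0$ be the control cost, $\gamma>0$ the penalty parameter, and $\nu=\gamma/(1+\gamma)$. We prove convergence from every initial guess and for all data, with an explicit rate, if the substructured solution operator differs from the exact one by less than $\sqrt{\alpha\nu/2}$. For general operators this threshold is optimal. On convex polytopes in dimension $d=2,3$, interface averages on patches of diameter $\ell$ meet the threshold if $\ell^4\le c\alpha\nu$ (distributed control) or $\ell^3\le c\alpha\nu$ (Neumann control), uniformly in the mesh size and the number of subdomains. For distributed control, the resulting coarse dimension $|\Gamma|(\alpha\nu)^{-(d-1)/4}$, where $\Gamma$ is the interface, is also necessary up to a constant factor once the subdomains are large compared with $(\alpha\nu)^{1/4}$. Below that dimension, every choice of primal constraints admits data for which the iteration cycles. We prove this in function space, and for finite element Poisson problems on cubic partitions whose mesh resolves the length $(\alpha\nu)^{1/4}$. Without any condition on the coarse space, a three-term recurrence converges globally at a Chebyshev rate. These rates count outer steps, each of which contains a nonlinear subproblem.
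\end{abstract}

\section{Introduction}

We determine how large the coarse space of a nonlinear substructuring method must be for the undamped semi-smooth Newton method to converge from every initial guess. The problems are those for which Antil, Kirk, and Rakhimov~\cite{AKR} construct a BDDC preconditioner. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. We consider
\begin{equation}\label{eq:ocp}
\min_{u_a\le u\le u_b}\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2
+\tfrac1{2\gamma}\|\operatorname{dist}(y,[y_a,y_b])\|_{L^2(\Omega)}^2
+\tfrac\alpha2\|u\|_{L^2(\mathcal U)}^2+\beta\|u\|_{L^1(\mathcal U)},
\end{equation}
subject to one of the state equations
\begin{align*}
\text{(DC)}\quad&-\Delta y+\sigma y=u\ \text{ in }\mathcal U:=\Omega,&&y=0\ \text{ on }\partial\Omega,&&\sigma\ge0,\\
\text{(NC)}\quad&-\Delta y+\sigma y=0\ \text{ in }\Omega,&&\partial_ny=u\ \text{ on }\mathcal U:=\partial\Omega,&&\sigma>0.
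\end{align*}
The parameters are $\alpha>0$ and $\gamma\in(0,\infty]$, and we set $\nu:=(1+\gamma^{-1})^{-1}$. The value $\gamma=\infty$ removes the state constraints. By \emph{data} we mean $\beta\ge0$, $y_d\in L^2(\Omega)$, and the bounds $u_a\le u_b$, $y_a\le y_b$. Each bound is square integrable on a measurable set and absent elsewhere.

\subsection{Semi-smooth Newton methods and global convergence}

The framework of~\cite{AKR} treats the linear system at a given Newton iterate. For the outer iteration it relies on local convergence theory; see~\cite{HIK,Stadler,HH}. Global convergence without damping is known under $M$-matrix assumptions~\cite{HIK}, or when $\alpha$ is sufficiently large~\cite{BIK,KuRo}. The computations in~\cite{AKR}, however, use $\alpha$ as small as $10^{-8}$, and they couple $\gamma$ to the mesh size by $\gamma=h^2$. For small $\alpha\nu$ the method can cycle (take $\wh G=0$ in Lemma~\ref{lem:cycle}). Growth of active-set iteration counts under mesh refinement is studied in~\cite{PH}. Preconditioning the linear systems does not address these difficulties, since it leaves the Newton iterates unchanged.

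\subsection{Nonlinear domain decomposition}

Linear substructuring of the coupled optimality system is developed in~\cite{HN,LZ,AKR}. Nonlinear preconditioning~\cite{CK,DGKKM} instead decomposes the problem before linearizing it. Nonlinear versions of FETI-DP~\cite{FETIDP} and BDDC~\cite{Dohrmann} were introduced by Klawonn, Lanser, and Rheinbach~\cite{KLR}. For optimal control, nonlinear subdomain problems with Robin transmission conditions appear in~\cite{Benamou,CKM}.

Experiments show that the coarse space strongly affects the nonlinear convergence~\cite{HKL}. Global convergence has been obtained by adding a merit function~\cite{KoRh}, and without damping for systems with an order-preserving, concave structure~\cite{KBrenner}. We are not aware of a result that identifies which coarse spaces make undamped nonlinear FETI-DP globally convergent for a nonsmooth saddle-point problem.

\subsection{Contributions}

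Let $G$ be the control-to-state operator. Between Newton steps we solve the optimality system with a substructured operator $\wh G$ in place of $G$, freezing the defect at the current iterate. Each Newton step is then a linear KKT system of the type treated in~\cite{AKR}. The main results are as follows.

\begin{itemize}
\item If $\|G-\wh G\|^2<\alpha\nu/2$, every step reduces the error by an explicit factor, for all data and all initial guesses. Convergence is eventually superlinear in function space, and finite after discretization (Theorem~\ref{thm:global}). Among general pairs $(G,\wh G)$, the constant $1/2$ cannot be increased (Proposition~\ref{prop:sharp}).

\item Interface averages at scale $\ell$ give $\|G-\wh G\|^2\le C\ell^4$ in case (DC) and $C\ell^3$ in case (NC), uniformly in the mesh size and the number of subdomains (Theorem~\ref{thm:approx}). If the subdomain diameter $H$ is itself small enough, a nonlinear solve in the scalar BDDC coarse space suffices. In case (DC), with $\alpha$ and $H/h$ fixed and $\gamma=h^2$, the global contraction factor is then $O(h)$.

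\item In case (DC) with $\alpha\nu\le cH^4$, a coarse dimension of order
\begin{equation}\label{eq:size}
|\Gamma|\,(\alpha\nu)^{-(d-1)/4}
\end{equation}
is necessary as well as sufficient for global convergence for all data (Theorem~\ref{thm:lower}). Necessity holds for every choice of primal constraints, and already for control constraints alone. We prove it in function space, and for finite elements on cubic partitions with $\sigma=0$ and $h^4\le c\alpha\nu$. In function space, no other uniformly bounded linear subdomain model improves the exponent of $\gamma$.

\item For every $\wh G$, a three-term recurrence built from subproblems of the same kind gains one digit in $O(1+\|G-\wh G\|/\sqrt{\alpha\nu})$ steps (Theorem~\ref{thm:cheb}).
\end{itemize}

The upper bounds rest on one observation. After scaling, the state and adjoint solves form a skew-adjoint operator, so the solution of the substructured problem depends nonexpansively on the defect, however small $\alpha$ and $\gamma$ are. Several other ingredients are classical. Defect correction for control problems goes back to~\cite{Hackbusch}; see also~\cite{Nash}. Global contraction of Newton's method when the whole nonsmooth term is small is known for piecewise linear systems~\cite{Mangasarian,GBRS}. Our estimate of $G-\wh G$ is the duality argument for nonconforming elements~\cite{CR}, which is used in linear BDDC theory in~\cite{LT,LZ}.

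The results do not cover $\alpha=0$ or $\gamma=0$. They count outer steps, and our bound for the inner iteration grows as $\alpha\nu\to0$ (Remark~\ref{rem:inner}). We report no numerical experiments.

\subsection{Outline}

Section~\ref{sec:problem} states the optimality system and its linearization. Section~\ref{sec:dd} defines the methods, and Section~\ref{sec:global} proves global convergence. Section~\ref{sec:size} determines the size of the coarse space. Section~\ref{sec:cheb} treats arbitrary coarse spaces, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains two lemmas on monotone operators.

\section{The optimal control problem}\label{sec:problem}

\subsection{Function spaces and operators}

Let $\mathcal T_H$, $\mathcal T_\ell$, and $\mathcal T_h$ be nested, shape-regular, quasi-uniform simplicial meshes of sizes $H\ge\ell\ge h$. We partition $\Omega$ into $N\ge2$ connected Lipschitz subdomains $\Omega_i$, each a union of a bounded number of simplices of $\mathcal T_H$. The interface is $\Gamma$, and $|\Gamma|$ is its $(d-1)$-dimensional measure. Constants $c,C>0$ depend only on $\Omega$, $\sigma$, and these regularity bounds. We treat two settings together.

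\begin{itemize}
\item In the \emph{function-space setting}, $V=H_0^1(\Omega)$ in case (DC) and $V=H^1(\Omega)$ in case (NC). We set $Y=L^2(\Omega)$ and $U=L^2(\mathcal U)$. The operator $M$ is the embedding into $Y$, and $T$ is the embedding or the trace map into $U$.

\item In the \emph{finite element setting}, which includes the discretization of~\cite{AKR}, $V$ is the subspace of continuous piecewise linear functions on $\mathcal T_h$. The space $U$ consists of piecewise constants, and $T$ takes cell averages. The space $Y$ consists of the nodal values on each subdomain with the lumped mass inner product, and $M$ takes nodal values.
\end{itemize}

Let $\widetilde V:=\prod_iV|_{\Omega_i}$ be the broken space, and let $V_0\subset V$ consist of the functions vanishing on $\Gamma$. Let $V_\ell\subset V$ be the continuous piecewise linear functions on $\mathcal T_\ell$. Gradients and the maps $M,T$ act subdomain by subdomain. On $\widetilde V$ we define
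\[
a(v,q):=(\nabla v,\nabla q)+\sigma(Mv,Mq)_Y,\qquad \|v\|_a^2:=a(v,v).
\]
Unlabeled norms and inner products of functions on $\Omega$ are those of $L^2(\Omega)$. We use the standard bounds
\begin{equation}\label{eq:lump}
\|v\|^2\le\|Mv\|_Y^2\le5\|v\|^2,\quad
\|Tv\|_U\le\|v\|_{L^2(\mathcal U)},\quad
|(Mv,Mq)_Y-(v,q)|\le Ch^2\|\nabla v\|\|\nabla q\|,
\end{equation}
with $h=0$ in the function-space setting.

Let $W\subset\widetilde V$ be a closed subspace on which $a$ is coercive. We define $G_W:U\to Y$ by $G_Wu:=My$, where $y\in W$ solves $a(y,q)=(u,Tq)_U$ for all $q\in W$. The exact solution operator is $G:=G_V$. If $W$ is the $a$-orthogonal sum of $W'$ and $Z$, then
\begin{equation}\label{eq:additive}
G_W=G_{W'}+G_Z.
\end{equation}

\subsection{First-order optimality conditions}

Define the pointwise maps
\[
g(t):=\operatorname{proj}_{[u_a,u_b]}\bigl(\alpha^{-1}\operatorname{sign}(t)(|t|-\beta)_+\bigr),\qquad
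\phi(t):=t-y_d+\gamma^{-1}\bigl(t-\operatorname{proj}_{[y_a,y_b]}t\bigr).
\]
They are nondecreasing and piecewise affine, with slopes at most $1/\alpha$ and $1/\nu$, respectively. The optimality system of~\eqref{eq:ocp} is $u=g(Tp)$, $w=\phi(My)$, where $y,p\in V$ satisfy
\begin{equation}\label{eq:state}
a(y,q)=(u,Tq)_U,\qquad a(p,q)=-(w,Mq)_Y\qquad\text{for all }q\in V.
\end{equation}
Thus $My=Gu$ and $Tp=-G^\star w$. On $X:=U\times Y$ we introduce the scaled variables and operators
\begin{gather*}
x:=(\sqrt\alpha\,u,\sqrt\nu\,w),\qquad s:=(Tp/\sqrt\alpha,\,My/\sqrt\nu),\\
\cN(s):=\bigl(\sqrt\alpha\,g(\sqrt\alpha\,s_1),\sqrt\nu\,\phi(\sqrt\nu\,s_2)\bigr),\qquad
\cG:=\frac1{\sqrt{\alpha\nu}}\begin{bmatrix}0&-G^\star\\G&0\end{bmatrix}.
\end{gather*}
The optimality system becomes
\begin{equation}\label{eq:kkt}
x=\cN(\cG x).
\end{equation}
The operator $\cG$ is skew-adjoint. The map $\cN$ acts pointwise with slopes in $[0,1]$, and is therefore firmly nonexpansive in the sense of~\eqref{eq:firm}. By Lemma~\ref{lem:resolvent}, \eqref{eq:kkt} has a unique solution $x^*$. We write $s^*:=\cG x^*$ and measure errors in the norm $\|x\|^2=\alpha\|u\|_U^2+\nu\|w\|_Y^2$.

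\subsection{Semi-smooth Newton linearization}

Given $\hat s\in X$, let $\Theta$ be multiplication by the pointwise derivative of $\cN$ at $\hat s$. At kinks, any measurable choice of values in $[0,1]$ is allowed. The \emph{Newton step at $\hat s$} is the solution $x^+$ of
\begin{equation}\label{eq:newton}
x^+=\cN_{\hat s}(\cG x^+),\qquad \cN_{\hat s}(s):=\cN(\hat s)+\Theta(s-\hat s).
\end{equation}
It exists and is unique by Lemma~\ref{lem:resolvent}, because $\cN_{\hat s}$ is also firmly nonexpansive.

If $\hat s$ corresponds to $(\hat y,\hat p)$ and one-sided derivatives are used at kinks, then~\eqref{eq:newton} consists of~\eqref{eq:state} together with
\[
u=g(T\hat p)+\alpha^{-1}\chi_{\mathcal I}\,T(p-\hat p),\qquad
w=\phi(M\hat y)+(1+\gamma^{-1}\chi_{\mathcal A})\,M(y-\hat y).
\]
Here $\mathcal I$ is the inactive control set of $\hat p$, and $\mathcal A$ is the active state set of $\hat y$. This is the linear KKT system of~\cite{AKR} with the multiplier eliminated. The usual method takes $\hat s=\cG x$, where $x$ is the current iterate.

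\section{Nonlinear domain decomposition}\label{sec:dd}

\subsection{The corrected Newton method}

Let $\wh G:U\to Y$ be bounded and linear. Define $\wh\cG$ from $\wh G$ as $\cG$ was defined from $G$, and set
\begin{equation}\label{eq:delta}
\cD:=\cG-\wh\cG,\qquad \delta:=\|\cD\|=\frac{\|G-\wh G\|}{\sqrt{\alpha\nu}}.
\end{equation}

\begin{definition}[Corrected Newton method]\label{def:method}
Given $x\in X$, first solve the \emph{correction problem}
\begin{equation}\label{eq:correction}
\hat x=\cN(\hat s),\qquad \hat s=\cG x+\wh\cG(\hat x-x).
\end{equation}
The next iterate $x^+$ is the Newton step~\eqref{eq:newton} at $\hat s$.
\end{definition}

Problem~\eqref{eq:correction} is uniquely solvable by Lemma~\ref{lem:resolvent}. The choice $\wh G=0$ gives the usual method. For $\wh G=G_W$, let $(y,p)$ solve~\eqref{eq:state} for the current $(u,w)$. The correction problem is then to find $(\hat y,\hat p)\in(y,p)+W\times W$ such that
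\begin{equation}\label{eq:correctionW}
\begin{aligned}
a(\hat y-y,q)&=(g(T\hat p)-u,Tq)_U,\\
a(\hat p-p,q)&=-(\phi(M\hat y)-w,Mq)_Y
\end{aligned}
\qquad\text{for all }q\in W.
\end{equation}

\subsection{Correction spaces}\label{ss:spaces}

We consider three choices of $W$.

\paragraph{Partially assembled spaces.}
Here $V\subset W\subset\widetilde V$, the space $W$ is closed and of finite codimension $m$ in $\widetilde V$, and $a$ is coercive on $W$. We call $m$ the \emph{coarse dimension}. We say that $W$ \emph{resolves the scale $\ell$} if the jumps of its elements have mean zero on every facet of $\mathcal T_\ell$ in $\Gamma$. This takes $O(|\Gamma|\ell^{1-d})$ constraints, and it implies coercivity. Further constraints, such as corner values in the finite element setting, may be added. The corner and edge constraints of~\cite{AKR} resolve the scale $H$.

The functionals $\lambda_y:=a(y,\cdot)-(u,T\cdot)_U$ and $\lambda_p:=a(p,\cdot)+(w,M\cdot)_Y$ vanish on $V$. They are the interface fluxes of the current iterate. Hence~\eqref{eq:correctionW} consists of constrained control problems on the subdomains, loaded by the fluxes $\lambda=(\lambda_y,\lambda_p)$ and coupled only through the primal constraints.

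The resulting iteration is Nonlinear-FETI-DP-2~\cite{KLR}, that is, Newton's method in $\lambda$ for the equation stating that $(\hat y,\hat p)$ has no jump. Indeed, a step of that method linearizes $g$ and $\phi$ at $(\hat y,\hat p)$ and seeks fluxes for which the solution lies in $V\times V$. Testing with $V$ removes the fluxes and gives~\eqref{eq:newton}. The new $\lambda$ is the flux of that solution.

\paragraph{Interior--coarse spaces.}
Here $V_0\subset W\subset V$, and the coarse dimension is $m:=\dim(W/V_0)<\infty$. We say that $W$ resolves the scale $\ell$ if $V_\ell\subset W$, which again takes $O(|\Gamma|\ell^{1-d})$ coarse functions. Problem~\eqref{eq:correctionW} eliminates the interior unknowns and $2m$ trace unknowns nonlinearly. For $m=0$ one obtains Newton's method for the nonlinear Schur complement, as in the nonlinear BDDC method of~\cite{KLR}.

\paragraph{The BDDC coarse space.}
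Suppose that a partially assembled space $W$ is defined by primal functionals on the subdomains. Let $W_\Delta$ be the subspace on which they all vanish; it is a product of local spaces. Its $a$-orthogonal complement $W_\Pi$ in $W$ is the BDDC coarse space of the scalar state equation. It does not depend on the active sets. With $W_\Pi$ in place of $W$, problem~\eqref{eq:correctionW} has only $2\dim W_\Pi$ unknowns.

\section{Global convergence}\label{sec:global}

For $t\ge0$, set $\kappa(t):=\tfrac12\bigl(t+\sqrt{t^2+4}\bigr)$. Since $1/\kappa(t)=\kappa(t)-t$, we have $t\kappa(t)<1$ exactly when $t^2<1/2$.

\begin{theorem}[Global convergence]\label{thm:global}
Let $G,\wh G:U\to Y$ be any bounded linear operators, and let the data be arbitrary.
\begin{enumerate}
\item[(a)] For every $x\in X$, one step of the corrected Newton method satisfies
\begin{equation}\label{eq:contraction}
\|x^+-x^*\|\le\delta\kappa(\delta)\,\|x-x^*\|.
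\end{equation}
Thus the method converges from every initial guess if $\|G-\wh G\|^2<\alpha\nu/2$. If the second equation in~\eqref{eq:correction} holds only up to a residual $\xi$, the right-hand side of~\eqref{eq:contraction} increases by at most $\kappa(\delta)\|\xi\|$.
\item[(b)] Suppose that $G=G_V$, $\wh G=G_W$, $\delta^2<1/2$, and the corrections are exact. Then the method reaches $x^*$ after finitely many steps in the finite element setting, and converges $q$-superlinearly in the function-space setting.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $e\in X$, let $\cR(e)$ and $\cR'(e)$ be the solutions $z$ of
\[
z=\cN(\wh\cG z+e)\qquad\text{and}\qquad z=\cN_{\hat s}(\wh\cG z+e),
\]
respectively. Both maps are firmly nonexpansive by Lemma~\ref{lem:resolvent}. Put $e:=\hat s-\wh\cG\hat x=\cD x+\xi$ and $e^*:=\cD x^*$. Since $\cN(\hat s)=\cN_{\hat s}(\hat s)=\hat x$, the definitions give
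\[
\cR(e)=\cR'(e)=\hat x,\qquad \cR(e^*)=x^*,\qquad \cR'(\cD x^+)=x^+.
\]
By~\eqref{eq:firm}, both $\cR(e^*)$ and $\cR'(e^*)$ lie in the ball with center $\hat x+\frac12(e^*-e)$ and diameter $\|e^*-e\|$. Lemma~\ref{lem:stability}, applied to $\cR'$ and $\cD$, now yields
\[
\|x^+-x^*\|\le\kappa(\delta)\|x^*-\cR'(\cD x^*)\|
=\kappa(\delta)\|\cR(e^*)-\cR'(e^*)\|\le\kappa(\delta)\|e-e^*\|.
\]
Finally, $\|e-e^*\|\le\delta\|x-x^*\|+\|\xi\|$.

(b) Lemma~\ref{lem:stability}, applied to $\cN_{\hat s}$ and $\cG$, gives
\[
\|x^+-x^*\|\le\kappa(\|\cG\|)\,\|\cN(s^*)-\cN_{\hat s}(s^*)\|.
\]
At each point and in each component, let $\varpi>0$ be the distance from $s^*$ to the nearest kink different from $s^*$. The difference on the right vanishes where $|\hat s-s^*|<\varpi$. Elsewhere it is at most $|\hat s-s^*|$, because all slopes lie in $[0,1]$. Hence
\begin{equation}\label{eq:local}
\|x^+-x^*\|\le\kappa(\|\cG\|)\,\|(\hat s-s^*)\chi_S\|,\qquad S:=\{|\hat s-s^*|\ge\varpi\}.
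\end{equation}
We have $\hat s-s^*=\wh\cG(\hat x-x^*)+\cD(x-x^*)$ and $\|\hat x-x^*\|\le\delta\|x-x^*\|$. By (a), $\hat s\to s^*$ along the iteration. In finite dimensions, $S$ is therefore eventually empty.

In function space, the measure of $S$ tends to zero. The Sobolev and trace embeddings show that $\cG$ and $\wh\cG$ map $X$ boundedly into $L^3\times L^3$. By H\"older's inequality, the right-hand side of~\eqref{eq:local} is $O(|S|^{1/6})\|x-x^*\|$.
\end{proof}

Part (a) uses only $0\le\Theta\le1$. It therefore remains valid if active sets and factorizations are reused from earlier steps.

\begin{proposition}[The threshold is optimal]\label{prop:sharp}
For every $\delta>1/\sqrt2$ there are operators $G,\wh G:\mathbb R^2\to\mathbb R$ with $\|G-\wh G\|=\delta$ and a problem with $\alpha=\nu=1$ for which the corrected Newton method cycles.
\end{proposition}

\begin{proof}
Let $t:=1/\sqrt2$, $G:=(t,b)$, and $\wh G:=(t+\delta,b)$. Take $\gamma=\infty$, $\beta=0$, $y_d=0$, and the single constraint $|u_2|\le1$. A Newton step with $u_2=-1$ active gives
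\[
w=y=-\frac{b}{1+t^2},\qquad u_1=-ty.
\]
Try $\hat u_2=1$ in the next correction. Its remaining equations are
\[
\hat u_1-u_1=-(t+\delta)(\hat y-y),\qquad \hat y-y=(t+\delta)(\hat u_1-u_1)+2b.
\]
The adjoint value belonging to the second control is thus
\[
\hat p_2=-b\hat y=b^2\Bigl(\frac23-\frac2{1+(t+\delta)^2}\Bigr).
\]
Since $(t+\delta)^2>2$, we have $\hat p_2>1$ for large $b$. Then $\hat u_2=1$ does solve the correction problem, and the upper bound is strictly active. By symmetry, the iterates alternate between $u_2=-1$ and $u_2=1$, whereas the solution is $u=0$.
\end{proof}

\section{The size of the coarse space}\label{sec:size}

\subsection{Sufficient coarse spaces}

Set $\mu:=4$ in case (DC) and $\mu:=3$ in case (NC). The results of this subsection hold in both settings.

\begin{theorem}[Accuracy of the substructured operator]\label{thm:approx}
\leavevmode
\begin{enumerate}
\item[(a)] If a partially assembled or interior--coarse space $W$ resolves the scale $\ell$, then $\|G-G_W\|^2\le C\ell^\mu$.
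\item[(b)] If the primal functionals include the averages over the facets of $\mathcal T_\ell$ in $\Gamma$, then $\|G-G_{W_\Pi}\|^2\le CH^\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to an $L^2$ bound.} Suppose that a closed subspace $Z\subset\widetilde V$ satisfies
\begin{equation}\label{eq:Z}
\|z\|\le C\ell\|z\|_a\qquad\text{for all }z\in Z.
\end{equation}
The scaled trace inequality on the simplices of $\mathcal T_\ell$ gives
\[
\|z\|_{L^2(\partial\Omega)}^2\le C(\ell^{-1}\|z\|^2+\ell\|\nabla z\|^2)\le C\ell\|z\|_a^2.
\]
By definition, $\|G_Z\|$ is at most the product of the norms of $M$ and $T$ on $(Z,\|\cdot\|_a)$. With~\eqref{eq:lump}, we obtain $\|G_Z\|^2\le C\ell^\mu$.

\emph{Step 2: Proof of (a).} Let $Z$ be the $a$-orthogonal complement of the smaller of $V,W$ in the larger. By~\eqref{eq:additive}, $G-G_W=\pm G_Z$. Every $z\in Z$ is $a$-orthogonal to $V_\ell$, and its jump $[z]$ has mean zero on each facet $F\subset\Gamma$ of $\mathcal T_\ell$.

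Let $\psi$ solve $-\Delta\psi+\sigma\psi=z$ with the homogeneous boundary condition of the state equation. Convexity gives $\|\psi\|_{H^2}\le C\|z\|$; see~\cite[Chapter~3]{Grisvard}. Integration by parts yields
\[
\|z\|^2=(\nabla\psi,\nabla z)+\sigma(\psi,z)-\sum_F\int_F\partial_n\psi\,[z].
\]
Subtract $a(I_\ell\psi,z)=0$, where $I_\ell\psi\in V_\ell$ is the nodal interpolant. By interpolation and~\eqref{eq:lump}, the volume terms are at most $C\ell\|\psi\|_{H^2}\|z\|_a$.

In each facet term we may subtract the mean of $\partial_n\psi$, and also the common mean of the two traces of $z$. If $K,K'$ are the simplices adjacent to $F$, the trace and Poincar\'e inequalities give
\[
\Bigl|\int_F\partial_n\psi\,[z]\Bigr|\le C\ell\,|\psi|_{H^2(K)}\|\nabla z\|_{L^2(K\cup K')}.
\]
Summation proves~\eqref{eq:Z}, and Step~1 applies.

\emph{Step 3: Proof of (b).} On each subdomain, an element of $W_\Delta$ has mean zero on a facet of $\mathcal T_H$. Friedrichs' inequality gives~\eqref{eq:Z} for $Z=W_\Delta$, with $H$ in place of $\ell$. Now use $G_{W_\Pi}=G_W-G_{W_\Delta}$ and (a).
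\end{proof}

\begin{corollary}[Uniform global convergence]\label{cor:uniform}
Let $W$ be as in Theorem~\ref{thm:approx}\textup{(a)}, and suppose that $\ell^\mu\le c\,\alpha\nu$. For all data and all $x\in X$, the corrected Newton method with $\wh G=G_W$ satisfies
\[
\|x^+-x^*\|\le C\Bigl(\frac{\ell^\mu}{\alpha\nu}\Bigr)^{1/2}\|x-x^*\|\le\tfrac12\|x-x^*\|.
\]
In the situation of Theorem~\ref{thm:approx}\textup{(b)}, the same holds for $\wh G=G_{W_\Pi}$ with $H$ in place of $\ell$. The constants do not depend on $h$, $N$, $\alpha$, $\gamma$, or the data.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:global} and~\ref{thm:approx}.
\end{proof}

In case (DC) with $\alpha\nu\le H^4$, choosing $\ell$ to be a small multiple of $(\alpha\nu)^{1/4}$ gives the coarse dimension~\eqref{eq:size}. Along the continuation of~\cite{AKR}, where $\gamma=h^2$ and both $\alpha$ and $H/h$ are fixed, we have $H^4/(\alpha\nu)=O(h^2)$. One correction in the corner and edge coarse space per Newton step then gives the global contraction factor $O(h)$. The proof uses the averages and does not apply to corner constraints alone.

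\subsection{Necessary coarse spaces}

For a measurable set $E\subset\Omega$, put $\omega:=1+\gamma^{-1}\chi_E$ and $\|y\|_\omega^2:=(\omega y,y)_Y$. In the finite element setting we only use $E=\Omega$, for which $\omega=1/\nu$.

\begin{lemma}[A criterion for cycling]\label{lem:cycle}
Suppose that some $u\in U$ satisfies
\begin{equation}\label{eq:criterion}
\|Gu\|_\omega^2-2\|\wh Gu\|_\omega^2>\alpha\|u\|_U^2.
\end{equation}
Then there are data with $x^*=0$ and a point $x\ne0$ such that the corrected Newton method alternates between $x$ and $-x$.
\end{lemma}

\begin{proof}
Let $Q:=G^\star\omega G$ and $\wh Q:=\wh G^\star\omega\wh G$. Since $Q$ is compact and $\wh Q\ge0$, the quadratic form of $Q-2\wh Q$ is weakly upper semicontinuous. It attains its maximum on the unit ball, and by~\eqref{eq:criterion} this maximum $\Lambda$ exceeds $\alpha$. A maximizer $\bar u$ satisfies $(Q-2\wh Q)\bar u=\Lambda\bar u$.

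Take $\beta=0$, $y_d=0$, and $u_b=-u_a=|\bar u|$. Take $y_a=y_b=0$ on $E$ and no state bounds elsewhere. Then $\phi(t)=\omega t$ and $x^*=0$. Start from $u=-\bar u$, $w=-\omega G\bar u$. After elimination of $\hat w$, the correction problem reads
\[
\hat u=g\bigl(Q\bar u-\wh Q(\hat u+\bar u)\bigr).
\]
It is solved by $\hat u=\bar u$, because $g(\Lambda\bar u)=\bar u$. Moreover, $g$ has derivative zero at $\Lambda\bar u$: a bound is strictly active where $\bar u\ne0$, and $g\equiv0$ elsewhere. The Newton step therefore gives $u^+=\bar u$ and $w^+=\omega G\bar u$. By symmetry, the next step returns to the initial point.
\end{proof}

\begin{theorem}[Smaller coarse spaces admit cycles]\label{thm:lower}
Consider case \textup{(DC)}. There is $c>0$ such that, in each of the following situations, the corrected Newton method cycles for some data and some initial guess.
\begin{enumerate}
\item[(a)] In the function-space setting, $\wh G=G_W$ for any partially assembled or interior--coarse space of coarse dimension $m$, and
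\[
\alpha\nu\le cH^4,\qquad m\le c\,|\Gamma|(\alpha\nu)^{-(d-1)/4}.
\]
\item[(b)] In the finite element setting, the conditions on $\wh G$, $\alpha\nu$, and $m$ in \textup{(a)} hold, $\sigma=0$, $\Omega$ is a square or cube divided into congruent squares or cubes, and $h^4\le c\,\alpha\nu$.
\item[(c)] In the function-space setting, $\gamma<\infty$ and $\wh G=\wh G_{\rm loc}+\wh G_0$, where $\wh G_{\rm loc}$ maps each $L^2(\Omega_i)$ into itself and $\wh G_0$ has rank $m$. With $\tau:=\gamma(\alpha+2\|\wh G\|^2)$,
\[
\tau\le cH^4,\qquad m\le c\,|\Gamma|\,\tau^{-(d-1)/4}.
\]
\end{enumerate}
\end{theorem}

The proof constructs many controls whose substructured state stays on one side of the interface, while the true state crosses it. A coarse space of small dimension must miss a combination of them.

\begin{proof}
\emph{Step 1: Interface balls.} Let $r\le c_0H$, where $c_0$ is a sufficiently small constant. There are $n\ge c_0|\Gamma|r^{1-d}$ disjoint balls $B_j$ of radius $4r$, each centered on a facet of $\mathcal T_H$ in $\Gamma$ and contained in the two adjacent simplices. In $B_j$ we use centered orthogonal coordinates $(x',t)$ in which the facet is $\{t=0\}$. Fix a smooth cutoff $\chi$ that is compactly supported in the open ball of radius $4$ and equals one on the ball of radius $2$. Put $\eta:=\theta r$, with $\theta\in(0,1]$ to be chosen.

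\emph{Step 2: Controls in a thin layer.} In this step all spaces are the continuous ones. Fix $\varphi\in C_c^\infty(\{|x'|<1\})$ with $\int\varphi=1$. Fix a smooth function $\zeta$ on $[0,\infty)$ that vanishes on $[1,\infty)$. Near $t=0$, let $\zeta(t)=1$ if $W$ is partially assembled, and let $\zeta(t)=t$ if $W$ is an interior--coarse space. Define
\[
v_j:=\varphi(x'/r)\,\zeta(t/\eta),\qquad u_j:=(-\Delta+\sigma)v_j\qquad\text{in }B_j\cap\{t>0\},
\]
and extend both functions by zero. For $q\in\widetilde V$, with traces taken from $t>0$,
\begin{equation}\label{eq:green}
a(v_j,q)=(u_j,q)-\int_{\{t=0\}}\partial_tv_j\,q\,dx'.
\end{equation}
For $\sum_jb_j^2=1$, put $v:=\sum_jb_jv_j$ and $u:=\sum_jb_ju_j$, and let $y$ be the exact state of $u$. Scaling gives
\begin{equation}\label{eq:layer}
\|v\|^2\le C\theta r^d,\qquad \|u\|^2\le C\theta^{-3}r^{d-4}.
\end{equation}

To bound $y$ from below, let $\psi_j:=t\,\chi(\cdot/r)$ in the partially assembled case and $\psi_j:=r\chi(\cdot/r)$ in the other. By~\eqref{eq:green}, $(u_j,\psi_j)$ equals $-r^{d-1}$ or $r^d/\eta$, respectively, plus the term $\sigma(v_j,\psi_j)=O(r^{d+1})$. Hence, for small $c_0$,
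\[
\tfrac12|b_j|r^{d-1}\le|(u,\psi_j)|=|(y,(-\Delta+\sigma)\psi_j)|\le Cr^{d/2-1}\|y\|_{L^2(B_j)}.
\]
Thus $\|y\|^2\ge r^d/C$, with $C$ independent of $\theta$. By~\eqref{eq:layer}, we can fix $\theta$ and then $c_1>0$ so that, for all coefficients $b_j$,
\begin{equation}\label{eq:gain}
\|v\|\le\tfrac18\|y\|,\qquad \|y\|^2\ge c_1r^4\|u\|^2.
\end{equation}

\emph{Step 3: Proof of (a).} Choose $r^4:=16\alpha\nu/c_1$. If $c$ is small, then $r\le c_0H$ and $n>m$.

If $W$ is partially assembled, the boundary term in~\eqref{eq:green} vanishes, and $v\in W$ amounts to $m$ linear conditions on the $b_j$. If $W$ is an interior--coarse space, then $v\in V_0\subset W$. The combined boundary term vanishes for $q\in V_0$, and it vanishes for all $q\in W$ under $m$ linear conditions. In both cases, some unit vector $(b_j)$ gives $G_Wu=v$. By~\eqref{eq:gain},
\[
\|Gu\|^2-2\|G_Wu\|^2\ge\tfrac12\|y\|^2\ge8\alpha\nu\|u\|^2.
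\]
This implies~\eqref{eq:criterion} with $E=\Omega$.

\emph{Step 4: Proof of (b).} Keep the same $r$, so that $h/r$ is small. Choose piecewise constant functions $u_{j,h}$, supported in $B_j\cap\{t\ge0\}$, that have the same moments of degree at most one as $u_j$ and satisfy
\[
\|u_{j,h}-u_j\|\le C(h/r)\|u_j\|.
\]
To obtain them, take cell averages of $u_j$, and correct the moments with the cell averages of $d+1$ scaled smooth bumps dual to the affine functions. The scaled moment matrix of these averages is $I+O(h/r)$. For $u_h:=\sum_jb_ju_{j,h}$, the Bramble--Hilbert lemma gives
\begin{equation}\label{eq:moments}
|(u_h-u,\psi)|\le Chr\,\|u\|\Bigl(\sum_i|\psi|_{H^2(\Omega_i)}^2\Bigr)^{1/2}.
\end{equation}

Let $L$ solve the Poisson equation on each subdomain separately, with zero Dirichlet data on $\partial\Omega$. On $\Gamma$ we impose zero Neumann data in the partially assembled case and zero Dirichlet data in the other. Pure Neumann problems are normalized by mean zero; in that case $u_j$ and $u_{j,h}$ have mean zero by~\eqref{eq:green}. Thus $Lu$ is $v$ with some subdomain means removed, and $\|Lu\|\le\|v\|$.

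Let $L_h$ be the finite element version of $L$, and let $y_h$ be the finite element state of $u_h$. The global and local problems are $H^2$-regular by reflection. Duality,~\eqref{eq:moments}, and the standard $L^2$ error estimate give
\[
\|y_h-y\|+\|L_hu_h-Lu\|\le Chr\|u\|\le\tfrac1{16}\|y\|,
\]
where the last step uses~\eqref{eq:gain} and the smallness of $h/r$. As in Step~3, $m$ linear conditions on the $b_j$ ensure that $G_Wu_h=ML_hu_h$. Using~\eqref{eq:lump} and $\|u_h\|\le2\|u\|$, we find
\[
\|Gu_h\|_Y^2-2\|G_Wu_h\|_Y^2
\ge\Bigl[\bigl(\tfrac{15}{16}\bigr)^2-10\bigl(\tfrac3{16}\bigr)^2\Bigr]\|y\|^2
\ge\tfrac12\|y\|^2\ge2\alpha\nu\|u_h\|^2.
\]
Lemma~\ref{lem:cycle} applies again.

\emph{Step 5: Proof of (c).} Split the subdomains into two groups, with unions $\Omega^+$ and $\Omega^-$, so that at least half of the balls meet both. Such a split exists because a random one achieves this on average. Keep only these balls, and orient them so that $\{t>0\}$ lies in $\Omega^+$.

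Fix a smooth $f^+$ with compact support in the upper unit half-ball, mean zero, and a nonzero first moment. Its Newton potential $\Phi$ satisfies $-\Delta\Phi=f^+$ and $|\nabla^k\Phi(x)|\le C(1+|x|)^{1-d-k}$ for $k=0,1$. In the lower half-space, $\Phi$ is harmonic and has a nonzero dipole term at infinity, so it is not constant on any open subset. We can therefore fix a smooth $f^-$ with compact support in the lower unit half-ball, mean zero, and $\int f^-\Phi=1$.

Choosing $\theta$ anew, define
\[
u_j:=f^+(\cdot/\eta),\qquad w_j:=f^-(\cdot/\eta),\qquad
\psi_j:=\eta^2\Phi(\cdot/\eta)\chi(\cdot/r),\qquad e_j:=-\Delta\psi_j-u_j.
\]
Each $e_j$ has mean zero, is supported in $B_j$, and is bounded by $C\theta^{d+1}$. Let $u,w,\psi,e$ be the combinations of these functions with a common unit coefficient vector. The Poincar\'e inequality on the supports gives
\[
\|w\|_{H^{-1}}\le C\eta^{d/2+1},\qquad \|e\|_{H^{-1}}\le C\theta^{d/2}\eta^{d/2+1}.
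\]
Also $\|\psi\|\le C\eta^2r^{d/2}$ and $(w,\psi)=\eta^{d+2}$. Since $Gu=\psi-G(e+\sigma\psi)$,
\[
(w,Gu)\ge\eta^{d+2}\bigl(1-C\theta^{d/2}-Cr\theta^{1-d/2}\bigr)\ge\tfrac12\eta^{d+2},
\]
provided that first $\theta$ and then $c_0$ are chosen small. As $w$ is supported in $\Omega^-$ and $\|u\|,\|w\|\le C\eta^{d/2}$, there is $c_2>0$ with
\[
\|Gu\|_{L^2(\Omega^-)}^2\ge c_2r^4\|u\|^2.
\]

Take $r^4:=2\tau/c_2$. For small $c$ we have $r\le c_0H$ and $n/2>m$, so the coefficients can be chosen with $\wh G_0u=0$. Then $\wh Gu$ vanishes on $\Omega^-$. With $E=\Omega^-$,
\[
\|Gu\|_\omega^2-2\|\wh Gu\|_\omega^2\ge\bigl(2\tau/\gamma-2\|\wh G\|^2\bigr)\|u\|^2>\alpha\|u\|^2,
\]
and Lemma~\ref{lem:cycle} completes the proof.
\end{proof}

\begin{remark}[Scope of the lower bound]
Corollary~\ref{cor:uniform} and Theorem~\ref{thm:lower}(a),(b) together determine the order~\eqref{eq:size}. Part (c) covers, for example, Robin conditions for the subdomain state equations.

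The statement concerns the worst case over the data, for a coarse space chosen beforehand. The cycling examples have variable control bounds and, if $\gamma<\infty$, coinciding state bounds on $E$. Coarse spaces that change during the iteration are not covered, nor are transmission conditions that mix state and adjoint.
\end{remark}

\section{Arbitrary coarse spaces}\label{sec:cheb}

When the coarse space is too small for the undamped method, the correction problems still give a globally convergent iteration. In this section, $\delta>0$ may be any upper bound for $\|\cD\|$. Put
\[
\rho:=\sqrt{1+\delta^2},\qquad q:=\frac{\delta}{1+\rho}<1.
\]
Write $\cN=(I+\cM)^{-1}$ with $\cM$ maximal monotone, as in Appendix~\ref{app}. Given $x_0\in X$, set
\begin{equation}\label{eq:init}
z_0:=(\rho+1)x_0-\cD x_0,\qquad v_1:=(\rho-1)x_0+\cD x_0,
\end{equation}
and for $k\ge1$ define
\begin{equation}\label{eq:recurrence}
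x_k:=(\rho I+\cM-\wh\cG)^{-1}v_k,\qquad z_k:=2\rho x_k-v_k,\qquad
v_{k+1}:=\frac{2\rho}{1+\rho}\cD x_k+q^2z_{k-1}.
\end{equation}
The first equation is a correction problem in which $\cN$ is replaced by the pointwise, piecewise affine map $(\rho I+\cM)^{-1}$. For $\wh G=G_W$, applying $\cD$ takes two scalar elliptic solves in $V$ and two in $W$. None of these four solves depends on the active sets.

A step count of order $1+\delta$ is familiar from primal--dual splitting~\cite{CP}. The recurrence~\eqref{eq:recurrence} attains exactly the Chebyshev factor $q$ of the linear shifted skew-symmetric problem~\cite{Widlund}. Its analysis combines the reflected resolvent of~\cite{LM} with a dilation argument in the spirit of~\cite{OV}.

\begin{theorem}[Convergence without a smallness condition]\label{thm:cheb}
For all bounded $G,\wh G$, all data, and every $x_0\in X$,
\[
\|x_k-x^*\|\le2q^k\|x_0-x^*\|.
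\]
In particular, if $\wh G=G_W$ and $W$ resolves the scale $\ell$, the error is reduced by a factor $\varepsilon\in(0,1)$ within
\[
C\Bigl(1+\sqrt{\ell^\mu/(\alpha\nu)}\Bigr)\log(2/\varepsilon)
\]
steps. In the finite element setting, the Newton step~\eqref{eq:newton} at $s_k:=\wh\cG x_k+v_k-(\rho-1)x_k$ equals $x^*$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
We use the identities $q\delta=\rho-1$ and $q^2=(\rho-1)/(\rho+1)$. Since $\cD x^*-x^*\in(\cM-\wh\cG)x^*$, the initial guess $x^*$ generates constant sequences $x^*,v^*,z^*$. We denote the differences from them by $\tilde x_k,\tilde v_k,\tilde z_k$. These satisfy~\eqref{eq:init} and the two linear relations in~\eqref{eq:recurrence}. Monotonicity gives $\langle\tilde v_k-\rho\tilde x_k,\tilde x_k\rangle\ge0$, and hence
\begin{equation}\label{eq:reflect}
\|\tilde z_k\|\le\|\tilde v_k\|,\qquad \rho\|\tilde x_k\|\le\|\tilde v_k\|\qquad(k\ge1).
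\end{equation}

Let $\cE:=\cD/\delta$ and $\cC:=(I+\cE^2)^{1/2}$. The operator $\cC$ is well defined and self-adjoint, and it commutes with $\cE$. Define auxiliary vectors by
\[
b_0:=\delta\,\cC\tilde x_0,\qquad b_k:=q(\cC\tilde z_{k-1}+\cE b_{k-1}).
\]
We claim that
\begin{equation}\label{eq:claim}
\tilde v_k=q(\cE\tilde z_{k-1}+\cC b_{k-1})\qquad(k\ge1).
\end{equation}
For $k=1$, the right-hand side is $q(\rho+1)\cE\tilde x_0+q\delta\tilde x_0=\tilde v_1$. If~\eqref{eq:claim} holds for $k$, then $\cC b_k=q\tilde z_{k-1}+\cE\tilde v_k$, and so
\[
q(\cE\tilde z_k+\cC b_k)=q\cE(\tilde z_k+\tilde v_k)+q^2\tilde z_{k-1}=\tilde v_{k+1}.
\]
This proves the claim.

The block operator $\begin{bmatrix}\cE&\cC\\\cC&\cE\end{bmatrix}$ is an isometry, because $\cE^\star=-\cE$. Therefore
\[
\|\tilde v_k\|^2+\|b_k\|^2=q^2\bigl(\|\tilde z_{k-1}\|^2+\|b_{k-1}\|^2\bigr).
\]
Initially,
\[
\|\tilde z_0\|^2+\|b_0\|^2=\bigl((\rho+1)^2+\delta^2\bigr)\|\tilde x_0\|^2\le4\rho^2\|\tilde x_0\|^2.
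\]
With~\eqref{eq:reflect}, induction gives $\rho\|\tilde x_k\|\le\|\tilde v_k\|\le2\rho q^k\|\tilde x_0\|$.

The step count follows from $\log(1/q)\ge\log(1+1/\delta)\ge1/(1+\delta)$ and Theorem~\ref{thm:approx}. Finally, $s_k\to\wh\cG x^*+\cD x^*=s^*$. Estimate~\eqref{eq:local} holds at every linearization point and gives the last assertion.
\end{proof}

\begin{remark}[Solving the correction problem]\label{rem:inner}
Problem~\eqref{eq:correction} has the form~\eqref{eq:kkt}, with $\wh G$ in place of $G$ and a shifted argument in $\cN$. For a partially assembled space as in Theorem~\ref{thm:approx}(b), we may therefore apply~\eqref{eq:recurrence} to the pair $(G_W,G_{W_\Delta})$. The difference of this pair is $G_{W_\Pi}$, whose norm is at most $C$. Each inner step consists of $N$ independent constrained subdomain problems and two linear coarse solves, and it communicates only primal quantities. The number of inner steps per digit is $O(1+(\alpha\nu)^{-1/2})$, uniformly in $h$, $N$, and the data.
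\end{remark}

\section{Conclusion}\label{sec:conclusion}

For problem~\eqref{eq:ocp}, a nonlinear correction makes the undamped semi-smooth Newton method globally convergent as soon as $\|G-\wh G\|^2<\alpha\nu/2$. Apart from $\alpha\nu$, this condition involves only the scalar state equation, and it requires no knowledge of the active sets. For distributed control on convex polytopes, it asks the primal constraints to resolve the length $(\alpha\nu)^{1/4}$ along the interface. In the settings of Theorem~\ref{thm:lower}(a),(b), no fixed coarse space of smaller order works for all data. With smaller coarse spaces, the recurrence~\eqref{eq:recurrence} still converges globally.

Open questions include the necessary coarse dimension for Neumann control and for overlapping methods, coarse spaces that adapt to the iterates, and the practical cost of the correction problems.

\appendix

\section{Auxiliary results on monotone operators}\label{app}

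A map $\cR$ on a real Hilbert space $X$ is \emph{firmly nonexpansive} if
\begin{equation}\label{eq:firm}
\bigl\|\cR(e)-\cR(e')-\tfrac12(e-e')\bigr\|\le\tfrac12\|e-e'\|\qquad\text{for all }e,e'\in X.
\end{equation}
We use two standard facts~\cite[Chapters~23 and~25]{BC}. First, by Minty's theorem, the firmly nonexpansive maps on $X$ are exactly the resolvents $(I+\cM)^{-1}$ of maximal monotone operators $\cM$. Second, the sum of a maximal monotone operator and a bounded linear monotone operator is maximal monotone.

\begin{lemma}[Skew-adjoint coupling]\label{lem:resolvent}
Let $\cN$ be firmly nonexpansive, and let $\cS$ be bounded and skew-adjoint. For each $e\in X$, the equation $x=\cN(\cS x+e)$ has a unique solution, and the map $e\mapsto x$ is firmly nonexpansive.
\end{lemma}

\begin{proof}
Write $\cN=(I+\cM)^{-1}$. The equation is equivalent to $e\in x+(\cM-\cS)x$, and $\cM-\cS$ is maximal monotone.
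\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
Let $\cR$ be firmly nonexpansive, and let $\cS$ be bounded and skew-adjoint. Then $F(x):=x-\cR(\cS x)$ satisfies
\[
\|x-x'\|\le\kappa(\|\cS\|)\,\|F(x)-F(x')\|\qquad\text{for all }x,x'\in X.
\]
\end{lemma}

\begin{proof}
Put $z:=x-x'$ and $t:=\|\cS z\|$. Since $\langle z,\cS z\rangle=0$, \eqref{eq:firm} gives
\[
\|F(x)-F(x')\|\ge\bigl\|z-\tfrac12\cS z\bigr\|-\tfrac t2=\sqrt{\|z\|^2+t^2/4}-\tfrac t2.
\]
The right-hand side decreases in $t$, and $t\le\|\cS\|\|z\|$. It is therefore at least $\|z\|/\kappa(\|\cS\|)$.
\end{proof}

\end{document}
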